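\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\m}{\mathbf m}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rall}{R^{\mathrm{all}}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Short Existence Proofs for Interacting Principal-Agent Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
When several principals design mechanisms for interacting teams, each one's incentive constraints depend on what the others choose, and an equilibrium need not exist. \citet{roberson} proved that one does exist if agents are allowed ex ante regret of at most $\eps>0$. We give a short, self-contained proof of this theorem. We assume compact metric type and decision spaces, continuous payoffs, and continuous type densities that are positive within teams. The original baseline-dominance assumption is not needed. The proof writes an agent's best deviation as a supremum over pools of reports and replaces the incentive constraints by a fine.

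We also give a short proof of the companion theorem on exact equilibrium in one-member contests with voluntary participation. It requires independent types, a positive constant marginal cost that is strictly decreasing in type, and continuous prize shares that are concave in own output. The original pooling, Lipschitz, and share-monotonicity conditions are not needed.
\end{abstract}

\section{Introduction}

When rival firms design incentive schemes for their employees, each scheme affects how the others perform. A bonus that elicits honest reports against one competing policy may invite misreporting against another. The mechanisms open to a principal thus vary with the choices of the other principals, and their interaction is a generalized game in the sense of \citet{debreu}. \citet{myerson} showed that such a game can fail to have an equilibrium even when types and decisions are finite.

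\citet{roberson} restores existence in two ways. The main theorem of that paper allows each agent an ex ante regret of at most $\eps>0$ and requires principals to optimize exactly subject to this bound. It covers compact metric type and decision spaces, continuous payoffs, and correlated types with continuous densities that are positive within teams. It also assumes that each team has a baseline decision which its members always wish to obey. A second theorem gives exact equilibrium in a class of contests between one-member teams. Both proofs work by showing that the feasible sets vary continuously.

We prove both theorems by passing to ordinary games with fixed strategy sets. For the main theorem, the difficulty is to control an agent's regret. Regret involves an essential supremum over reports and a supremum over measurable responses to recommendations, while convergence of mechanisms says nothing about any single report. Our key observation is that the agent does equally well by choosing a set of reports, having one drawn from it at random, and acting \emph{without learning which was drawn}. The lottery generated by such a pool is a continuous affine function of the mechanism. The convexity and semicontinuity of regret follow at once, and the same identity shows how to deal with reports of probability zero. We then drop the incentive constraints and fine each principal for regret in excess of $\eps$. If the fine is steep enough, every Nash equilibrium of the resulting game respects the constraints.

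In the contest, we let principals promise expected wages without regard to their winnings, which removes the interdependence of the feasible sets. An optimizing principal never assigns a loss-making contract with positive probability, so the promises can be paid out of winnings after all. Both arguments use fewer hypotheses than the originals.

Section~\ref{sec:lit} credits earlier work, and Section~\ref{sec:ex} illustrates the fine in Myerson's example. Sections~\ref{sec:model} and~\ref{sec:top} set out the model and its assumptions. Sections~\ref{sec:approx} and~\ref{sec:exact} state the two theorems, and Section~\ref{sec:conc} concludes. The proofs are in Appendices~\ref{app:A} and~\ref{app:B}.

\section{Related Literature}\label{sec:lit}

We draw on three lines of work. The first concerns equilibrium among several principals. \citet{myerson} introduced the problem and used positive incentive tolerances to construct quasi-equilibria of finite games. The model and both existence theorems are due to \citet{roberson}, whose proofs are the only earlier ones we know. We keep several devices from that paper: integrating out the opponents against a product reference measure, mixing with a mechanism that has no regret, and redirecting null sets of reports. In the contest we keep its use of monotone output rules, conditional means, and proportional rewards. None of its results is assumed.

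The second line represents strategies and mechanisms by joint laws, following \citet{mw}, \citet{balder}, and \citet{krs}. This supplies our compact strategy spaces. Lemma~\ref{lem:value} is a version of the known semicontinuity of the value of a decision problem under weak convergence; see \citet[Theorem~3.2]{yl}. Lemma~\ref{lem:seed} combines the Milgrom--Weber existence argument with the revelation principle.

The third line concerns the removal of constraints. Exact penalties are classical in optimization \citep{zangwill}, and \citet{bp} study them in finite-dimensional generalized games, including under Slater conditions. That a screening principal gains by deleting loss-making contracts is shown in \citet[Proposition~3.1]{cz}, who trace the observation to \citet{mp} and \citet{carlier}. Our contribution is the pooling identity of Lemma~\ref{lem:pool} and the use of these two devices to turn the principals' games into ordinary ones.

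\section{Myerson (1982) Example}\label{sec:ex}

There are two teams with one agent each. Types are independent and equally likely to be $\theta_A$ or $\theta_B$, and each mechanism selects $A$, $B$, or $C$. The payoffs of agent and principal are $(1,6)$ if the decision matches the type, $(z_j,0)$ if it matches the other type, and $(0,5)$ if it is $C$. Here $z_1=1$ if team~2 selects $C$ and $z_1=2$ otherwise, while $z_2=2$ if team~1 selects $C$ and $z_2=1$ otherwise.

For illustration, let principal $j$ match the report with probability $x_j$ and select $C$ otherwise. Its payoff is $5+x_j$, and the agents' regrets are
\[
R_1=x_1x_2,\qquad R_2=x_2(1-x_1).
\]
If regret must vanish, best responses cycle: $x_2>0$ leads to $x_1=0$ and then to $x_2=0$, whereas $x_2=0$ leads to $x_1=1$ and then to $x_2=1$.

Now let principal $j$ choose freely but pay a fine $\kappa(R_j-\eps)^+$, where $0<\eps<1/2$ and $\kappa>1/\eps$. Principal~1 can incur a fine only if $x_2>\eps$, and then the marginal fine $\kappa x_2$ exceeds the marginal benefit of~$1$. The same reasoning applies to principal~2. Best responses therefore respect the bound $R_j\le\eps$. The profile $(x_1,x_2)=(1/2,2\eps)$, which is the relaxed equilibrium computed by \citet{roberson}, is a Nash equilibrium of the game with fines. The general proof uses a fine of the same form.

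\section{Model}\label{sec:model}

\subsection{Primitive Spaces and Timing}

There are $N$ teams, each with a principal and $n$ agents. Agent $(i,j)$ is the $i$th member of team $j$ and has a type in $T$. The type profile has law $H$, with team marginals $H_j$ and individual marginals $H_{i,j}$. A team decision is an element of $D=D_p\times D_a^n$, made up of a team-level decision and an action for each member. The utilities $u_{i,j}$ of the agents and $\pi_j$ of the principals are functions on $T^{nN}\times D^N$.

Principal $j$ chooses a mechanism, which is a Borel stochastic kernel $m_j$ from $T^n$ to $D$. Its agents learn their types and report privately. The mechanism then draws a team-level decision and a recommended action for each agent. An agent observes the team-level decision and its own recommendation, and chooses an action. Kernels that agree $H_j$-almost everywhere are called equivalent, and $M_j$ is the set of equivalence classes.

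\subsection{Principals' Problems}

Let $V_j(\m)$ and $U_{i,j}(\m)$ be the ex ante utilities of principal $j$ and agent $(i,j)$ at the profile $\m$ when all agents are truthful and obedient. An \emph{action rule} is a Borel map $\alpha:D_p\times D_a\to D_a$ from observations to actions. Let $G_{i,j}(t,r;\m)$ be the supremum, over action rules, of the conditional expected utility of agent $(i,j)$ when its type is $t$, it reports $r$, and everyone else is truthful and obedient. The agent's \emph{regret} is
\[
R_{i,j}(\m)=\int_T\esssup_{r\in T}G_{i,j}(t,r;\m)\,H_{i,j}(dt)-U_{i,j}(\m),
\]
where the essential supremum refers to $H_{i,j}$. Put $R_j=\max_iR_{i,j}$.

\begin{definition}\label{def:eq}
A profile $\m$ is an \emph{$\eps$-relaxed Bayesian--Nash principals' equilibrium} if, for every $j$, the mechanism $m_j$ maximizes $V_j(\cdot,\m_{-j})$ over $\{m_j'\in M_j:R_j(m_j',\m_{-j})\le\eps\}$.
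\end{definition}

Replacing the essential supremum by the supremum over all reports defines $\Rall_{i,j}$ and $\Rall_j$. These depend on the kernel $m_j$ itself, and $R_{i,j}\le\Rall_{i,j}$. Lemma~\ref{lem:all} confirms that $\Rall_{i,j}$ is the most the agent can gain from any measurable reporting and action strategy.

\section{Mechanism Topology and Strategy Spaces}\label{sec:top}

\subsection*{Assumptions}

Write $\bar H_j=\bigotimes_iH_{i,j}$. The following are Assumptions~1--4 of \citet{roberson}.

\begin{assumption}\label{a:1}
$T$, $D_p$, and $D_a$ are nonempty compact metric spaces.
\end{assumption}
\begin{assumption}\label{a:2}
$H$ has a continuous density $h$ with respect to $\bigotimes_jH_j$.
\end{assumption}
\begin{assumption}\label{a:3}
Each $H_j$ has a continuous, strictly positive density $h_j$ with respect to $\bar H_j$.
\end{assumption}
\begin{assumption}\label{a:4}
The functions $u_{i,j}$ and $\pi_j$ are continuous.
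\end{assumption}

That paper also assumes \emph{baseline dominance}: each team has a decision $d_j^0\in D$ at which every member's prescribed action is a best response, for $H$-almost every type profile and all decisions of the other teams. We do not impose this.

The continuous function $f=h\prod_jh_j$ is a density of $H$ with respect to $\bigotimes_{i,j}H_{i,j}$. As in the original paper, expectations conditional on one agent's type $t$ are computed by integrating against $f(t,\cdot)$ and the product of the other agents' marginals.

\subsection*{Mechanism Strategy Spaces}

The laws $H_j$ and $\bar H_j$ have the same null sets. By disintegration, the map
\[
m_j\longmapsto\mu_j(d\mathbf t,dd)=\bar H_j(d\mathbf t)\,m_j(dd\mid\mathbf t)
\]
identifies $M_j$ with the probability measures on $T^n\times D$ whose first marginal is $\bar H_j$. All spaces of probability measures carry the narrow topology. As a closed convex subset of $\mathcal P(T^n\times D)$, the space $M_j$ is a compact, convex, metrizable subset of the weak$^*$ dual of $C(T^n\times D)$. Moreover,
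\[
V_j(\m)=\int\pi_jf\,d(\mu_1\otimes\dots\otimes\mu_N),\qquad
U_{i,j}(\m)=\int u_{i,j}f\,d(\mu_1\otimes\dots\otimes\mu_N).
\]
Finite products preserve narrow convergence, so these functions are continuous. They are also affine in each mechanism.

\section{Equilibrium Existence}\label{sec:approx}

\begin{theorem}[Approximate equilibrium]\label{thm:1}
Suppose Assumptions~\ref{a:1}--\ref{a:4} hold and $\eps>0$. Then an $\eps$-relaxed Bayesian--Nash principals' equilibrium exists. Every such equilibrium has kernel representatives that form an equilibrium when $R_j$ is replaced by $\Rall_j$, that is, when agents may use all measurable reporting and action strategies.
\end{theorem}

This contains Theorem~1 of \citet{roberson}. Appendix~\ref{app:A} first uses pools of reports to show that $R_j$ is lower semicontinuous, convex in $m_j$, and continuous in $\m_{-j}$. The ordinary game with payoffs $V_j-\kappa(R_j-\eps)^+$ then has a Nash equilibrium. For large $\kappa$ no fine is paid in equilibrium, because mixing with a mechanism that has no regret would remove the fine at a smaller cost.

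\subsection*{Comparison with the Original Proof}

The original proof disintegrates each mechanism twice and represents deviations by absolutely continuous report kernels and continuous randomized action rules. Showing that these suffice uses the measurable maximum theorem, Lusin's theorem, and Dugundji's extension theorem. Separate arguments then treat null reports, dependence on the opponents (by Arzel\`a--Ascoli), and lower hemicontinuity of the feasible sets, after which Berge's theorem is applied.

None of these steps is needed here. Lemmas~\ref{lem:value} and~\ref{lem:pool} give one formula that handles the dependence on the own mechanism, the dependence on the opponents, and null reports. The fine takes the place of the analysis of feasible sets. Beyond standard measure theory, we use only the Kakutani--Fan--Glicksberg theorem.

\section{Exact Equilibrium}\label{sec:exact}

In the contest of \citet{roberson}, each team has one member, who takes no private action. Types lie in $T=[0,1]$, with laws $H_j$. A team decision consists of an output $y_j\in Y=[0,\bar y]$ and a reward share $\gamma_j\in[0,1]$. Team $j$ wins the fraction $\sigma_j(\mathbf y)\in[0,1]$ of a prize $\bar w>0$, so its winnings are $w_j(\mathbf y)=\bar w\sigma_j(\mathbf y)$. The member obtains $\gamma_jw_j(\mathbf y)-c(t_j)y_j$, and the principal obtains $(1-\gamma_j)w_j(\mathbf y)$.

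A mechanism is any kernel from $T$ to $Y\times[0,1]$. It is \emph{feasible} against the opponents' mechanisms if there is a set of $H_j$-measure one in which every type weakly prefers the truth to every report in that set and to an outside option worth zero.\footnote{By Lemma~\ref{lem:pool}, the incentive requirement is unchanged if it is stated with an essential supremum over reports.} In an \emph{exact equilibrium}, each principal chooses a best feasible mechanism.

\begin{theorem}[Exact equilibrium in the one-member contest]\label{thm:2}
Suppose that types are independent across teams, that $c$ is positive and strictly decreasing, and that each $\sigma_j$ is continuous on $Y^N$ and concave in $y_j$. Then there is an exact equilibrium, with deviations ranging over all feasible stochastic kernels. In it, each principal assigns an output that is a nondecreasing function of the report and pays a report-dependent share of realized winnings. The incentive and participation constraints hold for all types and reports.
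\end{theorem}

This contains Theorem~2 of \citet{roberson}. That result also assumes a uniformly profitable pooling output, monotone and Lipschitz prize shares, a smooth cost function, and absolutely continuous type laws with full support. These conditions support an envelope formula and the continuity of the budget-feasible sets. The proof in Appendix~\ref{app:B} needs neither.

\section{Conclusion}\label{sec:conc}

In both settings, the principals' generalized game can be solved through an ordinary one. With a positive tolerance, a finite fine enforces the incentive constraints. In the one-member contest, the only constraint that involves the opponents is the budget, and optimizing principals satisfy it voluntarily. The second argument relies on each team having a single member, and we do not address exact equilibrium in contests between larger teams.

\appendix

\section{Approximate Equilibrium Existence}\label{app:A}

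\subsection{The Value of a Deviation}

Fix an agent $(i,j)$ and write $\lambda=H_{i,j}$. A point $z$ of $Z=T^{n-1}\times D$ lists the teammates' types and the decision drawn by the mechanism. The agent observes $o(z)\in D_p\times D_a$, the team-level decision and its own recommendation. Give $\mathcal C=C(Z\times D_a)$ the supremum norm. For a payoff function $v\in\mathcal C$ and a lottery $L\in\mathcal P(Z)$, define
\[
F(v,L)=\sup_\alpha\int_Zv\bigl(z,\alpha(o(z))\bigr)\,L(dz),
\]
where $\alpha$ ranges over action rules.

\begin{lemma}[Value of a lottery]\label{lem:value}
$F$ is $1$-Lipschitz in $v$, and convex and lower semicontinuous in $L$.
\end{lemma}

\begin{proof}
For each $\alpha$ the integral is $1$-Lipschitz in $v$ and affine in $L$, which gives the first two claims. For the third, add a constant so that $v\ge0$, and fix $L$ and $\eta>0$. Since $D_a$ is compact and $v$ is uniformly continuous, some rule $\alpha$ with finitely many values $a_1,\dots,a_k$ earns more than $F(v,L)-\eta$. By inner regularity, there are compact sets $K_l\subseteq\{\alpha=a_l\}$ such that
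\[
\sum_l\int_{\{o(z)\in K_l\}}v(z,a_l)\,L(dz)>F(v,L)-\eta.
\]
Enlarge these disjoint compact sets to disjoint open sets $O_l$. The function
\[
\psi(z)=\sum_l\mathbf 1_{O_l}(o(z))\,v(z,a_l)
\]
is bounded and lower semicontinuous, and a rule that plays $a_l$ on each $O_l$ earns at least $\psi(z)$ at every $z$. If $L'\to L$, the portmanteau theorem therefore gives
\[
\liminf F(v,L')\ge\liminf\int\psi\,dL'\ge\int\psi\,dL>F(v,L)-\eta.\qedhere
\]
\end{proof}

Given a kernel $m_j$, a report $r$ generates the lottery
\[
L_r(d\mathbf s,dd)=\Bigl(\bigotimes_{k\ne i}H_{k,j}\Bigr)(d\mathbf s)\,m_j(dd\mid r,\mathbf s).
\]
The map $r\mapsto L_r$ is Borel into the compact metrizable space $\mathcal P(Z)$. Call $r$ \emph{regular} if $L_r$ lies in the support of the image of $\lambda$ under this map. The regular reports form a Borel set $S_i$ with $\lambda(S_i)=1$.

A \emph{pool} is a Borel set $B\subseteq T$ with $\lambda(B)>0$. It generates the lottery
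\[
L_B=\frac1{\lambda(B)}\int_BL_r\,\lambda(dr).
\]
This is the conditional law of $z$ under $\mu_j$ given $r\in B$, so it depends only on the class of $m_j$.

\begin{lemma}[Pooling reports]\label{lem:pool}
For every $v\in\mathcal C$,
\[
\esssup_{r\in T}F(v,L_r)=\sup_{r\in S_i}F(v,L_r)=\sup_{B\text{ a pool}}F(v,L_B).
\]
\end{lemma}

\begin{proof}
The function $r\mapsto F(v,L_r)$ is Borel by Lemma~\ref{lem:value}. The first quantity is at most the second because $\lambda(S_i)=1$.

Next let $r\in S_i$, and let $B_k$ consist of the reports whose lotteries are within distance $1/k$ of $L_r$. By regularity, $B_k$ is a pool. For continuous $g$, the number $\int g\,dL_{B_k}$ is an average of $\int g\,dL_{r'}$ over $r'\in B_k$, so it tends to $\int g\,dL_r$. Thus $L_{B_k}\to L_r$, and Lemma~\ref{lem:value} gives $F(v,L_r)\le\liminf_kF(v,L_{B_k})$. The second quantity is therefore at most the third.

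Finally, the payoff of a rule under $L_B$ is the average over $r\in B$ of its payoff under $L_r$, which is at most $F(v,L_r)$. So the third quantity is at most the first.
\end{proof}

Write $\Phi(v,m_j)$ for the common value in Lemma~\ref{lem:pool}.

\subsection{Continuity and Convexity of Regret}

The agent's type and the other teams enter through the payoff function
\[
v_{t,\m_{-j}}(z,a)=\int u_{i,j}f\;d\Bigl(\bigotimes_{k\ne j}\mu_k\Bigr).
\]
Here the integrand is evaluated at own type $t$ and own action $a$, with the remaining coordinates of team $j$ read from $z$. The integrand is uniformly continuous, so the integral is jointly continuous in $(t,\m_{-j},z,a)$. By compactness, $(t,\m_{-j})\mapsto v_{t,\m_{-j}}$ is a bounded continuous map into $\mathcal C$. By definition $G_{i,j}(t,r;\m)=F(v_{t,\m_{-j}},L_r)$, and hence
\begin{equation}\label{eq:R}
R_{i,j}(\m)=\int_T\Phi(v_{t,\m_{-j}},m_j)\,\lambda(dt)-U_{i,j}(\m).
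\end{equation}

\begin{lemma}[Regret]\label{lem:regret}
$R_j$ is lower semicontinuous in $\m$, convex in $m_j$, and continuous in $\m_{-j}$.
\end{lemma}

\begin{proof}
For a pool $B$ and a continuous function $g$ on $Z$,
\[
\lambda(B)\int g\,dL_B=\int\mathbf 1_B(r)\,g(z)\,\mu_j(dr,dz).
\]
Replacing $\mathbf 1_B$ by a continuous function $\varphi$ changes the right side by at most $\|g\|_\infty\|\mathbf 1_B-\varphi\|_{L^1(\lambda)}$, whatever $m_j$ may be. The right side is thus a uniform limit of continuous functions of $m_j$. So $m_j\mapsto L_B$ is continuous, and it is clearly affine.

By Lemma~\ref{lem:value}, the supremum $\Phi(v,m_j)=\sup_BF(v,L_B)$ is $1$-Lipschitz in $v$, and convex and lower semicontinuous in $m_j$. In particular it is jointly lower semicontinuous. The integrand in \eqref{eq:R} is therefore bounded, continuous in $t$, and has the three stated properties. They survive integration, by Fatou's lemma and dominated convergence. They also survive subtracting $U_{i,j}$ and maximizing over $i$.
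\end{proof}

\begin{lemma}[Unrestricted deviations]\label{lem:all}
\textup{(a)} $\Rall_{i,j}(\m)$ is the supremum of the agent's ex ante gain over all measurable reporting and action strategies.

\textup{(b)} Every kernel $m_j$ is equivalent to a kernel $\hat m_j$ such that $\Rall_j(\hat m_j,\m_{-j})=R_j(m_j,\m_{-j})$ for all $\m_{-j}$.
\end{lemma}

\begin{proof}
(a) No strategy gives type $t$ more than $\sup_rF(v_{t,\m_{-j}},L_r)$, which is continuous in $t$. Conversely, divide $T$ into finitely many Borel cells on each of which $v_{t,\m_{-j}}$ varies by at most $\eta$. Let all types in a cell use a report and a rule that are $\eta$-optimal for one of them. This strategy is measurable and brings every type within $3\eta$ of the bound.

(b) For each $i$, let $\tau_i$ fix every report in $S_i$ and send all other reports to one point of $S_i$. Define
\[
\hat m_j(\cdot\mid r_1,\dots,r_n)=m_j\bigl(\cdot\mid\tau_1(r_1),\dots,\tau_n(r_n)\bigr).
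\]
This kernel is equivalent to $m_j$. Almost surely the teammates' reports are left unchanged, so under $\hat m_j$ each report $r$ of agent $i$ generates the lottery $L_{\tau_i(r)}$. The supremum of $F(v,\cdot)$ over these lotteries is $\sup_{r\in S_i}F(v,L_r)=\Phi(v,m_j)$. Now apply \eqref{eq:R}.
\end{proof}

\subsection{Existence of $\eps$-Equilibria}

We use the Kakutani--Fan--Glicksberg theorem \citep{fan,glicksberg}. It states that a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space into itself has a fixed point if its graph is closed and its values are nonempty and convex. The following consequence is standard.

\begin{lemma}[Nash equilibrium]\label{lem:nash}
Consider a game with finitely many players whose strategy sets $X_j$ are nonempty compact convex subsets of locally convex Hausdorff spaces. Suppose each payoff $P_j:\prod_kX_k\to\mathbb R$ is upper semicontinuous, concave in $x_j$, and continuous in $x_{-j}$. Then the game has a Nash equilibrium.
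\end{lemma}

\begin{proof}
Best-response sets are nonempty and convex. The graph of the joint best-response correspondence is the intersection, over $j$ and $y_j\in X_j$, of the closed sets $\{(x,b):P_j(b_j,x_{-j})\ge P_j(y_j,x_{-j})\}$. Hence there is a fixed point.
\end{proof}

\begin{lemma}[A mechanism without regret]\label{lem:seed}
For every $j$ and $\m_{-j}$, some $m_j^0$ satisfies $R_j(m_j^0,\m_{-j})\le0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:all}(a), it suffices to find a mechanism under which no strategy is profitable. Under baseline dominance, the mechanism that always selects $d_j^0$ will do.

In general, fix $d_p\in D_p$ and let the members of team $j$ play without a mediator, holding $d_p$ and $\m_{-j}$ fixed. Member $i$ chooses a kernel $\beta_i$ from $T$ to $D_a$, identified with the law $H_{i,j}(dt)\beta_i(da\mid t)$. As in Section~\ref{sec:top}, the strategy sets are compact and convex, and ex ante utilities are continuous and affine in each strategy. Lemma~\ref{lem:nash} gives an equilibrium $\beta$. Let $m_j^0$ select $d_p$ and draw the recommendations independently from the laws $\beta_i(\cdot\mid r_i)$. A member's report then affects only its own recommendation. Any reporting and action strategy thus amounts to playing some kernel $\beta_i'$ against $\beta_{-i}$, which earns no more than $\beta_i$.
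\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Let $\Delta=\max_j(\max V_j-\min V_j)$ and choose $\kappa>\Delta/\eps$. By Lemma~\ref{lem:regret}, the payoffs
\[
P_j(\m)=V_j(\m)-\kappa\bigl(R_j(\m)-\eps\bigr)^+
\]
on $\prod_kM_k$ satisfy the hypotheses of Lemma~\ref{lem:nash}. Let $\m$ be a Nash equilibrium.

Suppose that $\rho=R_j(\m)>\eps$ for some $j$. Take $m_j^0$ from Lemma~\ref{lem:seed} and put
\[
m_j'=\frac\eps\rho\,m_j+\Bigl(1-\frac\eps\rho\Bigr)m_j^0.
\]
By convexity, $R_j(m_j',\m_{-j})\le\eps$, so $m_j'$ incurs no fine. Since $\Delta/\rho<\kappa$,
\[
P_j(m_j',\m_{-j})=V_j(m_j',\m_{-j})\ge V_j(\m)-\frac\Delta\rho(\rho-\eps)>V_j(\m)-\kappa(\rho-\eps)=P_j(\m),
\]
a contradiction. Hence $R_j(\m)\le\eps$ for every $j$. Because $P_j=V_j$ wherever $R_j\le\eps$, the profile $\m$ satisfies Definition~\ref{def:eq}.

For the second assertion, let $\m$ be any $\eps$-relaxed equilibrium and take the representatives $\hat m_j$ of Lemma~\ref{lem:all}(b). Then $\Rall_j(\hat{\m})=R_j(\m)\le\eps$. A deviating kernel with $\Rall_j\le\eps$ also has $R_j\le\eps$, so it earns at most $V_j(\m)=V_j(\hat{\m})$.
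\end{proof}

\section{Proof of the Exact Contest Theorem}\label{app:B}

\subsection*{Step 1: wage schedules}

A \emph{schedule} is a map $(q,p):T\to Y\times[0,\bar w]$, assigning an output and a wage to each type, such that
\begin{equation}\label{eq:ic}
p(t)-c(t)q(t)\ge\max\{0,\;p(r)-c(t)q(r)\}\qquad\text{for all }t,r.
\end{equation}
For $r<t$, adding the constraints of the two types gives $(c(r)-c(t))(q(t)-q(r))\ge0$, so $q$ is nondecreasing. Then $p(t)-p(r)\ge c(t)(q(t)-q(r))\ge0$, so $p$ is nondecreasing too. In particular, schedules are Borel.

\begin{lemma}[Extension]\label{lem:ext}
Let $S\subseteq T$, and let $(q,p):S\to Y\times[0,\bar w]$ satisfy \eqref{eq:ic} for $t,r\in S$. Let $C$ be the closure of its range together with $(0,0)$. Then $(q,p)$ extends to a schedule with values in $C$.
\end{lemma}

\begin{proof}
Each type in $S$ already receives a most preferred contract in the compact set $C$. Give every other type a most preferred contract in $C$.
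\end{proof}

\subsection*{Step 2: the game without budgets}

Let $X_j$ be the set of schedules, viewed in $L^1(H_j)^2$. It is convex and contains the zero schedule. By Helly's selection theorem, every sequence of schedules has a subsequence that converges at every point. The limit satisfies \eqref{eq:ic}, so $X_j$ is compact by dominated convergence. The payoffs
\[
\Pi_j=\int\bigl[w_j\bigl(q_1(t_1),\dots,q_N(t_N)\bigr)-p_j(t_j)\bigr]\,H(d\mathbf t)
\]
are continuous, and concave in the own schedule. Lemma~\ref{lem:nash} gives a Nash equilibrium $(q_j,p_j)_{j=1}^N$.

Let $W_j(y)$ be team $j$'s expected winnings from output $y$ when its rivals follow their equilibrium schedules. This function is continuous and concave, with values in $[0,\bar w]$. By independence, $(q_j,p_j)$ maximizes $\int[W_j(q)-p]\,dH_j$ over all schedules $(q,p)$.

\subsection*{Step 3: the budget is respected}

Let $S=\{t:p_j(t)\le W_j(q_j(t))\}$. Restrict $(q_j,p_j)$ to $S$ and extend it again by Lemma~\ref{lem:ext}. Since $W_j$ is continuous and $W_j(0)\ge0$, the new schedule earns a nonnegative profit from every type. Profit is thus unchanged on $S$ and strictly higher off $S$. Optimality forces $H_j(S)=1$, so the new schedule represents the same element of $X_j$. We may therefore assume that $p_j(t)\le W_j(q_j(t))$ for all $t$ and $j$.

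Put $\gamma_j(r)=p_j(r)/W_j(q_j(r))\in[0,1]$, with $0/0=0$, and let $m_j$ select $(q_j(r),\gamma_j(r))$ after report $r$. By independence, type $t$ obtains $p_j(r)-c(t)q_j(r)$ from report $r$. So $m_j$ satisfies every incentive and participation constraint, and principal $j$ earns its equilibrium value of $\Pi_j$.

\subsection*{Step 4: stochastic deviations}

Let $m_j'$ be any kernel that is feasible against $\m_{-j}$, and define
\[
q(r)=\int y\;m_j'(dy,d\gamma\mid r),\qquad p(r)=\int\gamma\,W_j(y)\;m_j'(dy,d\gamma\mid r).
\]
Type $t$ obtains $p(r)-c(t)q(r)$ from report $r$. Feasibility says that \eqref{eq:ic} holds on a set of full measure, so by Lemma~\ref{lem:ext} the pair $(q,p)$ agrees almost everywhere with a schedule. By Jensen's inequality and Step~2, the payoff from $m_j'$ is at most
\[
\int[W_j(q)-p]\,dH_j\le\int[W_j(q_j)-p_j]\,dH_j,
\]
which is the payoff from $m_j$. This proves Theorem~\ref{thm:2}.\qed

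\end{document}
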